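# DYNAMIC IDENTIFICATION BY ENUMERATION IS UNIVERSAL WHEN USERS MAY FALL SILENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic identification by enumeration lets an assistant system generate spaces of hypotheses in response to its user. On the usual benchmark, where the user reveals the complete graph of a recursive function, the method is weaker than learning in the limit. This paper studies it on arbitrary decidable observations, with total recursive functions as hypotheses, assuming that the user may fall silent at any time. The method then solves every problem that a computable learner solves in the limit. If the possible sets of observations are recursively enumerable, it even solves every problem that can be solved in the limit from a program for all future observations. This yields a characterization of the type NUM\* = TOTAL that involves no learning, and a true version of Bārzdiņš's conjecture for the uniform inversion of operators. For propositional observations about a class of users, the dynamic method remains superior to the static one, but no finite bound on the number of changes of the space gives any advantage. The hierarchy of recursive ordinal bounds grows exactly at the limit ordinals, and it does not exhaust the method.

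## KEYWORDS

Inductive inference, theory of mind induction, identification by enumeration, Wiehagen's thesis, Bārzdiņš's conjecture, ordinal counters.

## 1. MOTIVATION

An assistant system never sees the mind of its user. It sees moves, queries and remarks, each of which excludes some minds and leaves many others possible. It has to settle on a working model that agrees with all of them, and it cannot count on the user to go on talking.

Arnold et al. (2017) propose a method for this task. Gold's (1967) identification by enumeration returns the first unrefuted entry of a fixed list of hypotheses. In their dynamic variant, a generator may replace the list finitely often in response to the observations. They ask whether this makes theory of mind induction more powerful, and by how much. Their answer concerns a benchmark in which the observations are the values of a recursive function and every value eventually appears. There, the type NUM\* of the dynamic method equals TOTAL, which is learning in the limit with total hypotheses only. It lies strictly between the static type NUM and the type EX of unrestricted learning in the limit.

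Two doubts remain. First, the method appears to be one among many, and not the strongest. Second, the standard witness for its advantage consists of functions that announce their own programs, so it is unclear whether any advantage survives ambiguous observations. The present paper removes both doubts. It keeps the hypotheses of the benchmark and the three requirements on generators, but it allows observations that are incomplete and ambiguous.

## 2. ASPECTS OF EARLIER WORK

Whether all learning is enumeration at heart is an old question with two classical forms.

The first is Wiehagen's (1991) thesis, which Kötzing (2017) formalized and proved for many criteria. It says that learners have an enumerative normal form. In that form the list may contain partial functions, and an additional test decides when to give up a hypothesis. Here, all hypotheses are total and Gold's rule is left unchanged.

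The second is Bārzdiņš's conjecture that a class belongs to NUM if all its images under general recursive operators are learnable. Fulk (1990) refuted it, and Jain, Smith and Wiehagen (2001) showed that such robust learning is rich. Case et al. (2004) proved that a class is at least consistently learnable if learners for its images can be found uniformly. Other notions of inverting operators than the one used below are studied by Jain, Nessel and Stephan (2007).

The closest model to ours is the learning of all subfunctions of a function (Jain, Kinber and Wiehagen, 2004), which corresponds to atomic observations. For several types of this kind, that paper derives consistent learnability and characterizations by variants of measurability. Our Proposition 2 is in the same spirit and uses standard tools, namely locking sequences (Blum and Blum, 1975) and the amalgamation of programs.

The principal new step, Proposition 3, concerns systems that possess a program for their data. Hoyrup and Rojas (2017) show that, for various tasks, such a program is worth as much as an upper bound on the Kolmogorov complexity of the data; see also (Brattka, 2023). On the benchmark, a program makes learning trivial. We show that it is worth nothing once the user may fall silent. The underlying device of self-referential data that wait for the algorithm is familiar from the Rice–Shapiro theorem (Rogers, 1967) and from (Case et al., 2004).

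We also use the true stages of Dekker (1954) and the ordinal counters of Freivalds and Smith (1993).

## 3. RESEARCH QUESTIONS AND CONTRIBUTION

Throughout, hypotheses are total recursive functions, observations can be checked against them, and the user may fall silent.

*Question 1: Can any other method learn more?* No computable learner that converges, syntactically or semantically, can do so. For recursively enumerable sets of observations, not even a program for all future observations helps. This is the main result, Theorem 1.

*Question 2: What does this mean for the classical theory?* A class belongs to NUM\* exactly if programs for its members and their finite parts can be completed in the limit (Corollary 1). If all general recursive operators can be inverted on a class, uniformly and in the limit, then the class and all its images belong to NUM\*. They need not belong to NUM (Corollary 2).

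*Question 3: Is the dynamic method still superior when observations are propositional formulas?* It is, although the self-describing functions no longer witness this. A single generator handles every recursive user who carries a suitable finite annotation (Theorem 2).

*Question 4: How much does each change of the space contribute?* For propositional observations about a class of users, one additional change never helps. The power grows at every recursive limit ordinal and nowhere else among the recursive ordinals (Theorem 3).

## 4. THEORY OF MIND INDUCTION FROM ARBITRARY OBSERVATIONS

### 4.1 Notions and Notations

Recursion theory is used as in (Rogers, 1967). Turing machine $e$ computes $\varphi_e$ and needs $\Phi_e(x)$ steps on input $x$. The $e$-th recursively enumerable (r.e.) set is $W_e$, and $W_{e,s}$ is its finite part enumerated in $s$ steps. The set of total recursive functions is $\mathcal R$. Classes $C\subseteq\mathcal R$ are assumed to be nonempty.

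An index $i$ is a *space* if $\varphi_i$ is total and all its values are indices of total functions. The class of these functions is $C_i$. A class belongs to NUM if it is contained in $C_i$ for some space $i$.

A *language of observations* is an algorithm which, given $o\in\mathbb N$ and any total function $h$ as an oracle, halts and says whether the observation $o$ is *true of* $h$. If a program for a partial function is used as the oracle, the algorithm may diverge. We say that $o$ *refutes* the function if the algorithm halts with the answer "false". An *explanation* of a set or sequence of observations is a function in $\mathcal R$ of which all of them are true.

The *atomic* language has the observations "$f(x)=y$" for $x,y\in\mathbb N$. The *propositional* language has their finite Boolean combinations.

A *conversation* $\pi$ is an infinite sequence of observations and pauses $\#$. Pauses are true of every function. The prefix of length $n$ is $\pi[n]$, and $\varepsilon$ is the empty sequence. The *content* of a sequence is the set of observations in it.

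A *domain* is a nonempty family $\mathcal D$ of sets of observations that contains all finite subsets of its members. A finite or infinite sequence is *admissible* if its content belongs to $\mathcal D$. In particular, an admissible conversation remains admissible if it is continued by pauses from some point on. This closure condition is the precise meaning of the phrase that the user may fall silent.

### 4.2 Generators, Learners, and Clairvoyant Solvers

A *generator* is a partial recursive function $\gamma$ on finite sequences. Following the three requirements of Arnold et al. (2017), we say that $\gamma$ *masters* $\mathcal D$ if every admissible conversation $\pi$ satisfies the following.

- **(I) Operational appropriateness.** For every $n$, the value $\gamma(\pi[n])$ is a space that contains an explanation of $\pi[n]$.
- **(II) Conversational appropriateness.** The sequence $\gamma(\pi[n])$ is eventually constant.
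- **(III) Semantic appropriateness.** The final space contains an explanation of $\pi$.

Dynamic identification by enumeration returns the first entry of the current space that explains the data. A class $C$ belongs to NUM\* if some generator satisfies (I)–(III) on all enumerations, without pauses, of the graphs of members of $C$. The equality NUM\* = TOTAL is the main result of (Arnold et al., 2017).

We compare generators with two kinds of competitors.

A *learner* is a partial recursive function $L$ that is defined on all admissible finite sequences. It *EX-learns* $\mathcal D$ if, on every admissible $\pi$, the values $L(\pi[n])$ converge to an index of an explanation of $\pi$. It *BC-learns* $\mathcal D$ if, on every admissible $\pi$, almost all these values are indices of one and the same explanation of $\pi$.

A *clairvoyant solver* for $\mathcal D$ is a partial recursive function $p$ such that, whenever $W_e\in\mathcal D$, the values $p(e,0),p(e,1),\dots$ are defined and converge to an index of an explanation of $W_e$. Such a solver knows from the start a program for everything it will ever observe.

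## 5. THE UNIVERSALITY OF DYNAMIC IDENTIFICATION BY ENUMERATION

### 5.1 Basic Results

A *rule* is a pair $(D,q)$ of an explicitly given finite set of observations and an index. A *rule system* for $\mathcal D$ is an r.e. set of rules with two properties.

- *Safety:* for every rule $(D,q)$ of the system with $D\in\mathcal D$, the function $\varphi_q$ is total.
- *Completeness:* for every $W\in\mathcal D$, the system has a rule $(D,q)$ such that $D\subseteq W$ and $\varphi_q$ explains $W$.

**Proposition 1:** *If a domain has a rule system, some generator masters it.*

**Proof:** Fix an effective enumeration of the rules. The generator keeps a finite list of indices, which is empty at the start. It processes the prefixes $\sigma$ of the conversation in turn, beginning with $\varepsilon$. If no listed function explains $\sigma$, it finds the first rule $(D,q)$ such that $D$ is contained in the content of $\sigma$ and $\varphi_q$ explains $\sigma$, and it appends $q$. It then outputs a canonical space for its list.

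Let $\sigma$ be admissible. Every subset $D$ of its content belongs to $\mathcal D$, so by safety all functions tested are total. The search ends, by completeness applied to the content of $\sigma$. Thus (I) holds.

Now let $\pi$ be admissible with content $W$, and let rule number $j$ witness completeness for $W$. Once the finite set of this rule has appeared, only rules with numbers at most $j$ are used. No rule is used twice. This gives (II). The final list is finite and contains an explanation of every $\pi[n]$. One of its members therefore explains all of them, which gives (III). □

**Proposition 2:** *Every BC-learnable domain has a rule system.*

**Proof:** Let $L$ BC-learn $\mathcal D$. For each finite sequence $\sigma$, form the rule consisting of the content of $\sigma$ and the following program $q_\sigma$. On input $x$, it dovetails the computations $\varphi_{L(\sigma\#^t)}(x)$ for $t\in\mathbb N$ and returns the first value found.

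If $\sigma$ is admissible, so is $\sigma\#\#\cdots$. Hence one of the dovetailed functions is total, and so is $\varphi_{q_\sigma}$. This is safety.

Let $W\in\mathcal D$. There is a sequence $\sigma$ over $W\cup\{\#\}$ such that $\varphi_{L(\sigma\tau)}=\varphi_{L(\sigma)}$ for all finite $\tau$ over $W\cup\{\#\}$. Otherwise we could alternately force a change of the function and append the next element of $W$, if there is one. That would give a conversation with content $W$ on which $L$ fails. Extending $\sigma$ to a conversation with content $W$ shows that $\varphi_{L(\sigma)}$ explains $W$. Finally, $\varphi_{q_\sigma}=\varphi_{L(\sigma)}$. This is completeness. □

### 5.2 Main Result

A generator cannot simply run a clairvoyant solver, because it does not know which program to submit. If it guesses a program whose set lies outside the domain, the answer may be a partial function, and this violates (I).

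The remedy is to submit, for each guess $b$, a special program that reveals more of $W_b$ only after the solver has made a mistake. Each hypothesis is then used in a form that becomes trivial as soon as it is found to be mistaken. If it is never found to be mistaken, the special program has fallen silent, and the solver itself guarantees totality.

**Proposition 3:** *If a domain consists of r.e. sets and has a clairvoyant solver, then it has a rule system.*

**Proof:** Let $p$ be the solver. Define $h_{e,n}(x)$ as the first value found by dovetailing $\varphi_{p(e,s)}(x)$ over all $s\ge n$. If $W_e\in\mathcal D$, the limit of $p(e,s)$ takes part in this search for every $n$, and for large $n$ it is the only index that does. Therefore:

$$\text{If }W_e\in\mathcal D,\text{ then all }h_{e,n}\text{ are total, and one of them explains }W_e. \tag{1}$$

*Construction.* Given $b$ and $e$, build finite sets $D_0=\emptyset\subseteq D_1\subseteq\cdots$ in rounds $n=0,1,\dots$ as follows.

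> Round $n$: Search for $s>n$ and $o\in W_{b,s}$ such that $o$ refutes $h_{e,n}$ within $s$ steps. If they are found, put $D_{n+1}=D_n\cup W_{b,s}$ and end the round.

By the recursion theorem with parameters, one can compute from $b$ an index $e=e(b)$ such that $W_e$ is the union of the sets $D_n$ built from $b$ and $e$. From now on, $e$ is this index.

For every $b$ and every round $n$ that is started, enumerate the rule $(D_n,q_{b,n})$. The program $q_{b,n}$ works as follows. On input $x$, it runs $h_{e,n}(x)$ and the search of round $n$ in parallel. If $h_{e,n}(x)$ halts first, it returns that value. If the round ends first, it returns $0$.

*Safety.* Let $b$ be arbitrary and let $D_n\in\mathcal D$. If round $n$ ends, then $q_{b,n}$ halts on every input. If round $n$ does not end, then $W_e=D_n\in\mathcal D$. In this case $q_{b,n}$ computes $h_{e,n}$, which is total by (1). Note that nothing has been assumed about $W_b$.

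*Completeness.* Let $W\in\mathcal D$ and choose $b$ with $W_b=W$. Suppose that every round ends. Then $W_e=W$, because round $n$ adds some $W_{b,s}$ with $s>n$. Moreover, every $h_{e,n}$ is refuted by a member of $W_e$. This contradicts (1).

Hence some round $n$ is started and never ends. Then $W_e=D_n$ is a finite subset of $W$, so it belongs to $\mathcal D$. By (1), the function $h_{e,n}$ is total. No member of $W$ refutes it, since otherwise the round would end. Thus $q_{b,n}$ computes an explanation of $W$, and $D_n\subseteq W$. □

**Theorem 1 (Universality):** *Let $\mathcal D$ be a domain in any language of observations. The following are equivalent:*

*(a) Some generator masters $\mathcal D$.*

*(b) $\mathcal D$ is EX-learnable.*

*(c) $\mathcal D$ is BC-learnable.*

*If all members of $\mathcal D$ are r.e., these conditions are also equivalent to:*

*(d) $\mathcal D$ has a clairvoyant solver.*

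**Proof:** Under (a), the first explanation in the current space can be computed, and it converges to the first explanation of the whole conversation in the final space. So (a) implies (b). Clearly (b) implies (c). By Propositions 2 and 1, (c) implies (a). An EX-learner becomes a clairvoyant solver when it is run on a standard enumeration of $W_e$ with pauses, so (b) implies (d). For domains of r.e. sets, (d) implies (a) by Propositions 3 and 1. □

The generator obtained from (d) succeeds on all admissible conversations, including the nonrecursive ones.

Both assumptions are needed. The family of all complete graphs of recursive functions is not closed under finite subsets. It has an obvious clairvoyant solver but no EX-learner (Gold, 1967). The graph of a nonrecursive function, together with its finite subsets, forms a domain with one member that is not r.e. It has a clairvoyant solver, which fills up finite data with zeros, but no generator masters it.

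**Corollary 1:** *A class $C$ belongs to NUM\* = TOTAL if and only if there is a partial recursive $p$ with the following property. Whenever $\varphi_e$ is a member of $C$ or a finite subfunction of a member, the values $p(e,s)$ are defined and converge to an index of a total extension of $\varphi_e$.*

**Proof:** In the atomic language, let $\mathcal D$ consist of the graphs of members of $C$ and their finite subsets. Indices of functions and indices of their graphs can be translated into each other, so the stated property is condition (d).

A generator that masters $\mathcal D$ witnesses that $C$ belongs to NUM\*. Conversely, a generator in the sense of NUM\* masters $\mathcal D$ if pauses and repetitions are deleted from its input and a fixed space is used on empty input. On a conversation with finite content, its input is then eventually constant, and (III) follows from (I). Now apply Theorem 1. □

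## 6. THE LEARNING POWER UNDER PROPOSITIONAL OBSERVATIONS

From here on, the language is propositional. For a class $C$ of users, let $\mathcal D(C)$ be the domain of all sets of observations that have an explanation in $C$. We write $C\in\mathrm{TOM}$, for theory of mind, if some generator masters $\mathcal D(C)$. The explanation found need not itself lie in $C$. Clearly $\mathrm{NUM}\subseteq\mathrm{TOM}\subseteq\mathrm{NUM}^*$.

### 6.1 The Failure of Self-Description

For a finite nonempty set $A\subseteq\mathcal R$, let $\pi_A$ be the conversation whose $n$-th observation says that the function agrees on $0,\dots,n$ with some member of $A$. Its explanations are exactly the members of $A$.

Let $\gamma$ master $\mathcal D(C)$. The *horizon* $H(f)$ of a user $f\in C$ is the union of the classes $C_{\gamma(\sigma)}$ over all finite sequences $\sigma$ that are true of $f$. Given an index of $f$, one can decide which sequences these are. So one can compute from that index a space whose class is $H(f)$.

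**Proposition 4:** *If $\gamma$ masters $\mathcal D(C)$ and $f,g\in C$, then $f\in H(g)$ or $g\in H(f)$.*

**Proof:** The final space on $\pi_{\{f,g\}}$ contains $f$ or $g$, and its class is contained in both horizons. □

**Proposition 5:** *The class $SD=\{f\in\mathcal R:\varphi_{f(0)}=f\}$ belongs to NUM\* but not to TOM.*

**Proof:** On the benchmark, use a space of all eventually zero functions until $f(0)$ appears, and then change to a space for $\{\varphi_{f(0)}\}$.

Suppose that a generator masters $\mathcal D(SD)$. Take uniformly partial recursive functions $\psi_{e,n}$ such that $H(\varphi_e)=\{\psi_{e,n}:n\in\mathbb N\}$ whenever $\varphi_e\in SD$. By the double recursion theorem, define $f_0=\varphi_{e_0}$ and $f_1=\varphi_{e_1}$ in stages, starting with $f_i(0)=e_i$.

At stage $2n+i$, where $i\in\{0,1\}$, let $x$ be the least argument at which $f_i$ is still undefined. Run $\psi_{e_{1-i},n}(x)$, and extend $f_{1-i}$ by one zero for each step. If the computation returns $y$, put $f_i(x)=y+1$ and end the stage.

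If this stage never ended, $f_{1-i}$ would be total and thus in $SD$, so the computation would halt after all. Hence all stages end. Both functions belong to $SD$, and neither lies in the horizon of the other. This contradicts Proposition 4. □

### 6.2 Superiority Regained

Proposition 5 indicates what is needed. Among finitely many annotations, of which at least one is truthful, the assistant must be able to choose one that is safe to trust. The next proposition provides annotations for which the least candidate is safe.

**Proposition 6:** *There are an infinite set $S\subseteq\mathbb N$ and finite sets $E(k,m)$, for $k\le m$, with the following properties.*

1. *There is a recursive family of explicitly given finite sets $E_s(k,m)$ such that, for all $k\le m$, we have $E_s(k,m)=E(k,m)$ for almost all $s$.*
2. *If the interval $[k,m]$ meets $S$, then $E(k,m)$ contains only indices of total functions.*
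3. *If $k\in S$, then $E(k,m)=E(k,k)$ for all $m\ge k$. If $k\notin S$, then $E(k,k)$ contains an index of a nontotal function.*
4. *Every index of a total function lies in $E(k,k)$ for almost all $k$.*

**Proof:** The indices of nontotal functions are r.e. relative to the halting problem. Let $a_0,a_1,\dots$ enumerate them without repetition, recursively in the halting problem. Put

$$S=\{k: a_i>a_k\text{ for all }i>k\},$$

$$E(k,m)=\{e: e<\min(a_k,\dots,a_m)\}\setminus\{a_0,\dots,a_m\}.$$

For each $n$, the position of the least element of $\{a_i:i\ge n\}$ belongs to $S$. So $S$ is infinite. Property 1 is the limit lemma.

If $j\in S\cap[k,m]$, every nontotal index below $a_j$ is among $a_0,\dots,a_j$. This gives property 2.

If $k\in S$, all later $a_i$ exceed $a_k$, so $E(k,m)=E(k,k)$. If $k\notin S$, some later $a_i$ is below $a_k$, and it lies in $E(k,k)$. This gives property 3.

Property 4 holds because $a_k$ tends to infinity. □

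Write $0^k1f$ for the function whose values are $k$ zeros, a one, and then the values of $f$.

**Theorem 2 (Superiority):** *There is a class $U\in\mathrm{TOM}$ such that, for every $f\in\mathcal R$, some function $0^k1f$ belongs to $U$. Consequently,*

$$\mathrm{NUM}\subsetneq\mathrm{TOM}\subsetneq\mathrm{NUM}^*.$$

**Proof:** Let $U=\{0^k1\varphi_e: k\in S,\ e\in E(k,k)\}$. By properties 2 and 4, its members are total and every $f\in\mathcal R$ occurs as required. The shifts of the members of a class in NUM again form a class in NUM. As $\mathcal R\notin\mathrm{NUM}$, it follows that $U\notin\mathrm{NUM}$.

By Theorem 1 and Proposition 5, it remains to EX-learn $\mathcal D(U)$. Let the conversation be true of $0^{k'}1\varphi_{e'}$, where $k'\in S$ and $e'\in E(k',k')$. The learner conjectures the zero function as long as this explains the data. If some observation refutes it, let $m$ be the largest argument mentioned in the first such observation. Then $k'\le m$.

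At each later step $s$, the learner takes the lexicographically least pair $(k,e)$ such that $k\le m$, $e\in E_s(k,m)$, and no observation seen so far refutes $0^k1\varphi_e$ within $s$ steps. It outputs a canonical index of $0^k1\varphi_e$. If there is no such pair, it outputs $0$.

The pairs converge to the least $(k,e)$ with $k\le m$ and $e\in E(k,m)$ whose function is never refuted. By property 3, the pair $(k',e')$ is a candidate. So the limit exists and $k\le k'\le m$. By property 2, the function $\varphi_e$ is total. Hence $0^k1\varphi_e$ explains the conversation. □

### 6.3 Bārzdiņš's Conjecture for Inversion

A general recursive operator $\Theta$ is a computable operator that maps all total functions to total functions. One may read $f$ as a mind and $\Theta(f)$ as its behavior. Robust learning asks for a program that predicts the behavior. Theory of mind induction asks for a mind that produces it.

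Call $C$ *uniformly invertible* if one algorithm, given an index of a general recursive operator $\Theta$ and the successive values of $\Theta(f)$ for some $f\in C$, converges to an index of some $h\in\mathcal R$ with $\Theta(h)=\Theta(f)$. This implies uniformly robust learnability, since one may output an index of $\Theta(h)$.

**Corollary 2:** *A class $C$ is uniformly invertible if and only if some generator masters the domain of all r.e. members of $\mathcal D(C)$. In that case, $C$ and all its images under general recursive operators belong to NUM\*. There is a uniformly invertible class outside NUM.*

**Proof:** Suppose that such a generator exists. Given $\Theta$ and $g=\Theta(f)$, enumerate the observations "the function does not begin with $\rho$" for all finite strings $\rho$ from which $\Theta$ computes a value that contradicts $g$. This set is r.e. and true of $f$. Its explanations are exactly the recursive preimages of $g$. Dynamic identification by enumeration finds one of them.

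Conversely, let $C$ be uniformly invertible. Define $\Theta_e(h)(s)=0$ if all of $W_{e,s}$ is true of $h$, and $\Theta_e(h)(s)=1$ otherwise. If $W_e\in\mathcal D(C)$, the zero function lies in $\Theta_e(C)$, and its recursive preimages are the explanations of $W_e$. Running the inverting algorithm on $\Theta_e$ and the zero function is therefore a clairvoyant solver. Theorem 1 supplies the generator.

This generator handles complete graphs, so $C$ belongs to NUM\*. Every image $\Theta(C)$ is again uniformly invertible: to invert $\Psi$ on it, invert $\Psi\circ\Theta$ on $C$ and apply $\Theta$ to the result. The class $U$ of Theorem 2 proves the last claim. □

Thus, for uniform inversion, the conjecture is false with static enumeration and true with dynamic enumeration.

## 7. THE VALUE OF CHANGING THE SPACE OF HYPOTHESES

### 7.1 Counting Changes

A *counter* for a generator $\gamma$ is a map $c$ from admissible finite sequences to ordinals. It must not increase when a sequence is extended by one entry, and it must decrease whenever $\gamma$ changes its value at that step.

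For a recursive ordinal $\alpha$, we write $C\in\mathrm{TOM}_\alpha$ if some generator masters $\mathcal D(C)$ and has a counter that is partial recursive as a map into some recursive well-ordering of type $\alpha+1$. The elements of that ordering are identified with the ordinals up to $\alpha$. For finite $\alpha$, this means at most $\alpha$ changes. The types increase with $\alpha$, and $\mathrm{TOM}_0=\mathrm{NUM}$.

On the benchmark, one change suffices to leave NUM, as the proof of Proposition 5 shows. Each additional mind change also helps an EX-learner there (Case and Smith, 1983). Propositional observations behave differently.

**Proposition 7:** *$\mathrm{TOM}_{\alpha+1}=\mathrm{TOM}_\alpha$ for every recursive ordinal $\alpha$.*

**Proof:** Let $\gamma$ and $c$ witness $C\in\mathrm{TOM}_{\alpha+1}$. Say that a finite sequence $\tau$ *follows from* a finite sequence $\sigma$ if $\tau$ is true of every function of which $\sigma$ is true. This relation is decidable, and if $\sigma$ is admissible, so is $\tau$. Say that $\tau$ follows from a conversation if it follows from one of its prefixes. Call an admissible conversation *high* if $c(\tau)\ge\alpha$ for all $\tau$ that follow from it.

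We claim that one space contains an explanation of every high conversation. Suppose not. Choose a high $\pi_1$ with no explanation in $C_{\gamma(\varepsilon)}$, and let $f\in C$ explain $\pi_1$. Then choose a high $\pi_2$ with no explanation in $H(f)$. Note that $C_{\gamma(\varepsilon)}\subseteq H(f)$.

Let $\pi$ be the conversation whose $n$-th observation, for $n\ge1$, is

$$\bigwedge\pi_1[n]\ \vee\ \bigwedge\pi_2[n].$$

It is true of $f$, and each of its explanations explains $\pi_1$ or $\pi_2$. So it has no explanation in $C_{\gamma(\varepsilon)}$. Hence $\gamma(\tau)\ne\gamma(\varepsilon)$ for some prefix $\tau$ of $\pi$, and $c(\tau)\le\alpha$.

The sequence $\tau$ follows from $\pi_2$, so $\tau\pi_2$ is admissible. This conversation has no explanation in $C_{\gamma(\tau)}\subseteq H(f)$. The generator must therefore change again, and some prefix $\tau'$ of $\tau\pi_2$ has $c(\tau')<\alpha$. But $\tau'$ follows from $\pi_2$, which is high. This contradiction proves the claim.

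Let $N$ be a space as in the claim, enlarged by all eventually zero functions in order to secure (I). A new generator starts with $N$ and the counter value $\alpha$. On input $\sigma$, it checks whether one of the first $|\sigma|$ finite sequences $\tau$ follows from $\sigma$ and has $c(\tau)<\alpha$. At the first success it fixes such a $\tau$. From then on, on input $\sigma$, it uses the space $\gamma(\tau\sigma)$ and the counter value $c(\tau\sigma)<\alpha$.

On a high conversation, it keeps $N$ and succeeds. On any other admissible conversation $\pi$, it eventually imitates $\gamma$ on the admissible conversation $\tau\pi$, and it succeeds as well. □

### 7.2 Hard Patterns and Trees of Users

The separations use building blocks that are hard to compute for $k\in S$ and harmless for $k\notin S$.

**Proposition 8:** *There are sets $P_k$ of $\{0,1\}$-valued functions with the following properties.*

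1. *$P_k$ is the intersection of a decreasing sequence of sets $P_{k,s}$ of $\{0,1\}$-valued functions. Membership in $P_{k,s}$ depends only on the first $s$ values and is decidable uniformly in $k$ and $s$.*
2. *From $k\le m$ one can compute an index which, if $[k,m]$ meets $S$, is a space whose class includes $P_k$.*
3. *For $k\in S$, the set $P_k$ consists of one recursive function $p_k$. Every class in NUM contains $p_k$ for only finitely many $k\in S$.*

**Proof:** Let $t_{k,m}(x)$ be the least $s>x$ such that $\Phi_e(y)\le s$ for all $e\in E_s(k,m)$ and all $y\le x$. The graphs of these partial functions are uniformly decidable. Write $t_k=t_{k,k}$. Proposition 6 has three consequences:

- If $[k,m]$ meets $S$, then $t_{k,m}$ is total.
- If $k\in S$, then $t_k$ and $t_{k,m}$ agree almost everywhere.
- If $k\notin S$, then $t_k(x)$ is undefined for almost all $x$.

Define *markers* $x_0=0$ and $x_{i+1}=t_k(x_i)$, as long as these values exist. Let $P_k$ consist of the $\{0,1\}$-valued functions $g$ that vanish outside the markers and meet the following condition for every $i=\langle e,j\rangle$ for which $x_{i+1}$ exists:

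$$g(x_i)=1\iff \Phi_e(x_i)\le x_{i+1}\text{ and }\varphi_e(x_i)=0. \tag{2}$$

To obtain $P_{k,s}$, require vanishing only at the nonmarkers below $s$, and require (2) only when $x_{i+1}\le s$. This gives property 1.

If $k\notin S$, there are finitely many markers, and $P_k$ consists of two eventually zero functions. If $k\in S$, there are infinitely many, and $P_k$ consists of one recursive function $p_k$.

For property 2, enumerate all eventually zero functions. In addition, for every finite variant $t$ of $t_{k,m}$ with $t(x)>x$ throughout, enumerate the function that is defined from $t$ as $p_k$ is defined from $t_k$. If $[k,m]$ meets $S$, all these functions are total. If $k\in S$, then $t_k$ is one of the variants. So $P_k$ is included whether or not $k\in S$.

For the rest of property 3, let $r$ be a space and put $B(x)=\max_{n\le x}\Phi_{\varphi_r(n)}(x)$. Choose a machine $d$ that halts on every input $x$ after at least $B(x)$ steps. For almost all $k\in S$, we have $d\in E(k,k)$, and then $t_k(x)\ge B(x)$ for almost all $x$.

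Fix such a $k$ and let $e=\varphi_r(n)$ for some $n$. For large $j$ and $i=\langle e,j\rangle$, we get $\Phi_e(x_i)\le B(x_i)\le x_{i+1}$. By (2), $p_k(x_i)\ne\varphi_e(x_i)$. Hence $p_k\notin C_r$. □

The $k$-th *column* of a function $g$ is the function $x\mapsto g(\langle k,x\rangle)$. For a finite set $F\subseteq\mathbb N$, let $P(F)$ consist of the functions whose $k$-th column lies in $P_k$ for $k\in F$ and is zero for $k\notin F$. Define $P_s(F)$ in the same way from the sets $P_{k,s}$. If $F\subseteq S$, then $P(F)$ has a single member, which we call $g_F$.

A *tree* is a decidable family $T$ of finite sets that contains $\emptyset$ and is closed under taking initial segments $F\cap[0,k)$. Its class of users is

$$C(T)=\{g_F: F\in T,\ F\subseteq S\}.$$

For a finite sequence $\sigma$, let $m(\sigma)$ be the least number that exceeds the numbers of all columns mentioned in $\sigma$. In particular, $m(\varepsilon)=0$. Call $F\in T$ *alive at* $\sigma$ if $\sigma$ is true of some member of $P_{|\sigma|}(F)$. This can be decided by a finite search. Four facts will be used.

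- **(A1)** A set that is alive at $\sigma$ is alive at every prefix of $\sigma$.
- **(A2)** If $\sigma$ is true of a member of $P(F)$, then $F$ is alive at $\sigma$.
- **(A3)** If $F$ is alive at every prefix of $\pi$, then $\pi$ is true of a member of $P(F)$.
- **(A4)** If $F$ is alive at $\sigma$, so is $F\cap[0,m(\sigma))$.

The first two are immediate. The third is the compactness of Cantor space. For the fourth, replace all columns from $m(\sigma)$ on by zero.

**Proposition 9:** *$C(T)\in\mathrm{TOM}$ for every tree $T$.*

**Proof:** Let $\pi$ be true of $g_G$, where $G\in T$ and $G\subseteq S$. For a prefix $\sigma$, let $k(\sigma)$ be the least $k$ such that some $F\in T$ with $F\subseteq[0,k)$ is alive at $\sigma$. By (A2), $G$ is always alive. So $k(\sigma)$ can be computed and is bounded along $\pi$. By (A1), it never decreases.

Suppose that $k(\sigma)>0$. By (A4), the set $G\cap[0,m(\sigma))$ is alive, so it has an element $j\ge k(\sigma)-1$. Since $j\in S$, the interval $[i,m(\sigma)]$ meets $S$ for every $i<k(\sigma)$. By Proposition 8, we can compute spaces that include these sets $P_i$. Combining them column by column, we compute a space that includes $P(F)$ for all $F\subseteq[0,k(\sigma))$. For $k(\sigma)=0$ this is trivial. We add all eventually zero functions in order to secure (I).

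The generator computes this space at $\varepsilon$ and whenever $k(\sigma)$ has just increased. Otherwise it keeps its space. This gives (II).

Let $k$ be the final value. By (A1), one of the finitely many sets $F\subseteq[0,k)$ stays alive forever. By (A3), the conversation is true of a member of $P(F)$, and that member lies in the final space. This gives (III). □

**Proposition 10:** *Let $T$ be a tree, and let $\gamma$ be any generator that masters $\mathcal D(C(T))$. Let $F\in T$ and $F\subseteq S$, and suppose that $F\cup\{k\}\in T$ for almost all $k$. Let $\sigma$ be true of $g_F$ and let $n\in\mathbb N$. Then there are arbitrarily large $k\in S$ for which some extension $\tau$ of $\sigma$ is true of $g_{F\cup\{k\}}$, with at least $n$ changes of $\gamma$ between $\sigma$ and $\tau$.*

**Proof:** Choose $k_0<\dots<k_n$ in $S$, above any prescribed bound and above $m(\sigma)$ and all elements of $F$. Do this in such a way that the functions $f_i=g_{F\cup\{k_i\}}$ lie in $C(T)$ and

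$$f_i\notin H(f_0)\cup\dots\cup H(f_{i-1}).$$

This is possible by Proposition 8, because the columns of the members of this union form a class in NUM. The sequence $\sigma$ is true of every $f_i$.

Put $\tau_{-1}=\sigma$. For $i=0,\dots,n$, continue $\tau_{i-1}$ by the conversation $\pi_{\{f_i,\dots,f_n\}}$. Let $\tau_i$ be a prefix of the result that extends $\tau_{i-1}$ and at which $\gamma$ has reached its final space. By induction, $\tau_i$ is true of $f_i,\dots,f_n$.

The space $\gamma(\tau_i)$ contains one of $f_i,\dots,f_n$. Its class is contained in $H(f_i)$, so it contains none of $f_{i+1},\dots,f_n$. Thus $\gamma(\tau_i)\ne\gamma(\tau_{i+1})$ for all $i<n$. Take $k=k_n$ and $\tau=\tau_n$. □

### 7.3 The Exact Hierarchy

**Theorem 3 (Hierarchy):**

*(a) $\mathrm{TOM}_{\alpha+n}=\mathrm{TOM}_\alpha$ for all recursive ordinals $\alpha$ and all $n\in\mathbb N$. In particular, $\mathrm{TOM}_n=\mathrm{NUM}$.*

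*(b) For every recursive limit ordinal $\lambda$, some class of $\{0,1\}$-valued functions belongs to $\mathrm{TOM}_\lambda$ but to no $\mathrm{TOM}_\alpha$ with $\alpha<\lambda$.*

*(c) Some class of $\{0,1\}$-valued functions belongs to TOM but to no $\mathrm{TOM}_\alpha$.*

**Proof:** Part (a) follows from Proposition 7.

For (b), write $\lambda=\omega\cdot\beta$ and fix a recursive well-ordering of type $\beta+1$. Define a tree $T$ with labels $\ell$ by induction, starting with $\ell(\emptyset)=\beta$. Let $F\in T$, and let $k$ exceed all elements of $F$. The set $F\cup\{k\}$ belongs to $T$ exactly if some ordinal below $\ell(F)$ has a code of at most $k$. Its label is the largest such ordinal. Labels strictly decrease along the branches of $T$.

*Upper bound.* Use the generator of Proposition 9. For an admissible $\sigma$, let $b(\sigma)$ be the largest label of a set that is alive at $\sigma$. By (A4), this maximum exists and is attained by a subset of $[0,m(\sigma))$, so it can be computed. By (A1), it never increases.

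Let $\sigma_0$ be the shortest prefix of $\sigma$ with $b(\sigma_0)=b(\sigma)$, and put $M(\sigma)=m(\sigma_0)$. Take a set $F$ with label $b(\sigma)$ that is alive at $\sigma$. Then $F\subseteq[0,M(\sigma))$. Otherwise, by (A1) and (A4), a proper initial segment of $F$ would be alive at $\sigma_0$, and its label would exceed $b(\sigma_0)$. It follows that $k(\sigma)\le M(\sigma)$. Put

$$c(\sigma)=\omega\cdot b(\sigma)+\bigl(M(\sigma)-k(\sigma)\bigr).$$

If $b(\sigma)=\beta$, then $\sigma_0=\varepsilon$ and $c(\sigma)=\lambda$. Otherwise $c(\sigma)<\lambda$. When $b$ decreases, so does $c$. While $b$ stays the same, so does $M$, and then $c$ decreases exactly when $k$ increases. The generator changes only when $k$ increases. So $c$ is a counter, with values in the lexicographic ordering of pairs of type $\lambda+1$, and $C(T)\in\mathrm{TOM}_\lambda$.

*Lower bound.* Let $c$ now be any counter for any generator that masters $\mathcal D(C(T))$. We show by induction on $\ell(F)$ that

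$$c(\sigma)\ge\omega\cdot\ell(F)\quad\text{whenever }F\in T,\ F\subseteq S,\text{ and }\sigma\text{ is true of }g_F.$$

This is trivial for $\ell(F)=0$. Otherwise, let $\delta<\ell(F)$ and $n\in\mathbb N$. For almost all $k$, the set $F\cup\{k\}$ belongs to $T$ and has a label in $[\delta,\ell(F))$. Proposition 10 and the induction hypothesis give an extension $\tau$ of $\sigma$ with

$$c(\sigma)\ge c(\tau)+n\ge\omega\cdot\delta+n.$$

The supremum over all $\delta$ and $n$ is $\omega\cdot\ell(F)$, which completes the induction. For $F=\emptyset$, we obtain $c(\varepsilon)\ge\lambda$.

For (c), let $T$ be the tree of all finite sets. By Proposition 9, $C(T)\in\mathrm{TOM}$. By Proposition 10, for every generator that masters $\mathcal D(C(T))$, every admissible finite sequence has an admissible extension with a further change. A counter would therefore yield an infinite descending sequence of ordinals. □

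Together with Theorem 2, this gives the following picture:

$$\mathrm{NUM}=\mathrm{TOM}_1=\mathrm{TOM}_2=\cdots\ \subsetneq\ \mathrm{TOM}_\omega=\mathrm{TOM}_{\omega+1}=\cdots\ \subsetneq\ \mathrm{TOM}_{\omega\cdot2}=\cdots\ \subsetneq\ \mathrm{TOM}\ \subsetneq\ \mathrm{NUM}^*.$$

## 8. CONCLUSION

On the classical benchmark, other learners surpass dynamic identification by enumeration only because they owe no working hypothesis when the data stop. Once the user may fall silent, that advantage disappears. For recursively enumerable sets of observations, even the advantage of knowing a program for the future disappears.

Under propositional observations, the method remains stronger than conventional enumeration, and the cost of this strength is now known exactly. An assistant that masters a class of users outside NUM must accept that no finite number bounds its changes of the space over all conversations. Beyond that point, every recursive limit ordinal brings new classes within reach, and no successor ordinal does.

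All results concern deterministic systems and computability in principle. They make no claim about running time, and the generated hypotheses are not required to belong to the given class of users.
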